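\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Universal Bayesian Measures for Gaussian Sources\\ beyond Szeg\H{o}'s Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of densities $g^n$ is universal for a source with densities $f^n$ if $\frac1n\log(f^n/g^n)\to0$ almost surely. Suzuki asserted that a single such sequence serves all stationary ergodic sources. We determine how far this holds for stationary Gaussian sources with densities, in terms of their partial autocorrelations $\alpha_k$. Earlier results cover the sources of finite entropy rate, that is, $\sum\alpha_k^2<\infty$. We construct one measure that is universal for every such Gaussian source whose prediction error varies slowly with the length of the past, even if its entropy rate is $-\infty$. For a nonincreasing sequence $d_k$, we prove that the ergodic Gaussian sources with $|\alpha_k|\le d_k$ have a universal measure if and only if $\sqrt k\,d_k\to0$. At the boundary $d_k=\sqrt{\beta/k}$, the least redundancy per symbol that can be guaranteed almost surely is asymptotic to $\frac\beta2\log\frac1\beta$ as $\beta\to0$.

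keywords: universal coding, Bayesian measure, Gaussian source, partial autocorrelation, Mahler measure
\end{abstract}

\section{Introduction}

Suppose that a stationary source with unknown density $f^n$ emits real values $X^n=(X_1,\dots,X_n)$, and that we need a substitute for $f^n$. We call a sequence of measurable functions $g^n\ge0$ with $\int_{\mathbb R^n}g^n\le1$ a {\it Bayesian measure}. Its redundancy is
$$R_n:=\log\frac{f^n(X^n)}{g^n(X^n)}\ .$$
Following Suzuki \cite{suzuki}, we call the measure {\it universal} for a class if
\begin{equation}\label{univ}
R_n/n\to0\quad\text{almost surely}
\end{equation}
for each source in the class.

Ryabko \cite{ryabko} obtained (\ref{univ}) by mixing histograms, for sources that the histograms approximate in divergence. Suzuki set out to remove this condition. He gave arguments for independent observations and asserted unconditional existence for stationary ergodic sources. A notable feature of (\ref{univ}) is that it does not mention the entropy rate. It remains meaningful when $\frac1n\log f^n(X^n)$ diverges.

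The strongest general result we know is due to D\c{e}bowski \cite{debowski}. For each finite reference measure, he constructed a density that consistently estimates every finite entropy rate relative to that measure. With a normal reference measure and Barron's ergodic theorem \cite{barron}, this gives (\ref{univ}) for all ergodic Gaussian sources of finite entropy rate. In the other direction, Kieffer \cite{kieffer} and Gy\"orfi, P\'ali and van der Meulen \cite{gpm} showed that there is no universal code for all memoryless sources on an infinite alphabet. Their obstruction comes from the unknown tail of the marginal distribution.

What happens if the marginal is normal and only the memory is unknown? A Gaussian source can have a smooth positive density in every dimension and yet be determined by its infinite past. Its entropy rate is then $-\infty$, and none of these results decides whether (\ref{univ}) can be achieved.

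Throughout, a {\it Gaussian source} is a real stationary Gaussian process for which every $f^n$ exists. Let $v_n$ be its mean square error of prediction from $n$ past values, and let $\alpha_k$ be its partial autocorrelations. Our aims are
\begin{enumerate}
\item to construct one measure that is universal for all Gaussian sources with $v_{2n}/v_n\to1$, whereas a finite entropy rate requires $\lim v_n>0$;
\item to show that, for small $\beta>0$, every measure has linear redundancy infinitely often, with positive probability, on some ergodic source with standard normal marginals and $|\alpha_k|=\sqrt{\beta/k}$; and
\item to deduce that $d_k=o(k^{-1/2})$ is the exact condition for universality under a nonincreasing bound $|\alpha_k|\le d_k$, and to find the optimal redundancy rate for $d_k=\sqrt{\beta/k}$ to first order as $\beta\to0$.
\end{enumerate}
Thus the assertion in \cite{suzuki} fails even for Gaussian sources, although it is true for some distance beyond finite entropy rate.

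Section 2 collects the background. Sections 3, 4 and 5 treat the three aims as Theorems 1, 2 and 3, and Section 6 lists what remains open. Logarithms are natural unless a base is shown. For a function $H$ on the unit circle, we write $\langle H\rangle:=\frac1{2\pi}\int_0^{2\pi}H(e^{i\theta})d\theta$ and $\|H\|^2:=\langle|H|^2\rangle$.

\section{Preliminaries}

\subsection{Histogram mixtures}

The measures in \cite{ryabko,suzuki,debowski} have the form $\sum_jw_jg_j^n$. The $j$-th term quantizes the data by a finite partition, applies a universal measure for a finite alphabet, and spreads the resulting probability over the cells. Universality is proved by keeping one term, letting $n\to\infty$, and then letting $j\to\infty$.

For intervals of positive length and a Lebesgue or normal reference measure, $g_j^n\le C_j^n$ for some constant $C_j$. This argument therefore gives nothing when $\frac1n\log f^n(X^n)\to\infty$.

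One half of (\ref{univ}), however, is automatic by a standard observation.

\begin{lemma}\label{markov}\rm
For any process with densities $f^n$ and any Bayesian measure, almost surely $R_n\ge-2\log n$ for all large $n$.
\end{lemma}
Indeed, $P(g^n/f^n>n^2)\le n^{-2}$ by Markov's inequality, and the Borel--Cantelli lemma applies.

\subsection{When is the entropy rate finite?}

Consider a Gaussian source with mean $m$, covariances $\gamma_j$ and covariance matrices $\Gamma_p=(\gamma_{i-j})_{i,j=1}^p$. Write the error of the best prediction of $X_t$ from $X_{t-1},\dots,X_{t-p}$ as
$$\sum_{j=0}^pa_{p,j}(X_{t-j}-m)\ ,\qquad a_{p,0}=1\ .$$
Its variance is $v_p>0$. Put $A_p(z):=\sum_ja_{p,j}z^j$ and $S_p:=v_p/|A_p|^2$. The partial autocorrelation $\alpha_k$ is the correlation of $X_t$ and $X_{t-k}$ given the values between them. We use the following classical facts.

\begin{lemma}[\cite{simon,bingham,maruyama}]\label{classic}\rm\mbox{}
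\begin{enumerate}
\item $A_k(z)=A_{k-1}(z)-\alpha_kz^kA_{k-1}(1/z)$, $v_k=v_{k-1}(1-\alpha_k^2)$, and $\det\Gamma_p=v_0\cdots v_{p-1}$.
\item $A_p$ has no zero in $|z|\le1$, and $\gamma_j=\langle z^jS_p\rangle$ for $|j|\le p$.
\item Every sequence $(\alpha_k)$ in $(-1,1)$ belongs to exactly one Gaussian source with $m=0$ and $v_0=1$.
\item A Gaussian source is ergodic if and only if $\frac1n\sum_{j=1}^n\gamma_j^2\to0$.
\end{enumerate}
\end{lemma}

By the chain rule,
\begin{equation}\label{true}
\log f^n(X^n)=-\frac12\sum_{t=1}^n\{\log(2\pi v_{t-1})+\xi_t^2\}\ ,
\end{equation}
where the normalized innovations $\xi_t$ are independent standard normal variables. Hence the entropy rate is finite exactly when $\lim v_n>0$, or equivalently $\sum\alpha_k^2<\infty$. This is Szeg\H{o}'s condition. Otherwise the source is called deterministic, and $\frac1n\log f^n(X^n)\to\infty$.

Let $\ell_k:=-\log(1-\alpha_k^2)$. We define the {\it index} of the source by
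$$\limsup_{n\to\infty}\log_2\frac{v_n}{v_{2n}}=\frac1{\log2}\limsup_{n\to\infty}\sum_{n<k\le2n}\ell_k\ .$$
Szeg\H{o}'s condition implies index zero. The converse is false.

\begin{example}\label{ex1}\rm
If $\alpha_k^2=1/(100k\log(k+2))$, then $v_n$ has order $(\log n)^{-1/100}$. The source is deterministic and has index zero.
\end{example}

\begin{example}\label{ex2}\rm
If $\alpha_k^2=\beta/k$ with $0<\beta\le1/100$, then $v_n$ has order $n^{-\beta}$, and the index is $\beta$.
\end{example}

In both examples the source is ergodic for almost every choice of the signs of the $\alpha_k$, as Lemma \ref{transfer} will show.

Splitting the sum into the ranges $2^i<k\le2^{i+1}$ shows that a source of index at most $\beta<\infty$ satisfies
\begin{equation}\label{index}
|\log v_p|=O(\log p)\ ,\qquad\sum_{k\le p}k\ell_k\le(4\log2)\beta p+o(p)\le3\beta p+o(p)\ .
\end{equation}
The mutual information between two adjacent blocks of length $n$ equals $\frac12\sum_{k<2n}\min(k,2n-k)\ell_k$. So the index is zero exactly when this information is $o(n)$.

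\section{Estimating the density of a deterministic source}

Coding by autoregressive models is classical \cite{rissanen}. Here the order $p$ will be a small multiple of $n$, and the usual price of $\frac12\log n$ per coefficient is too high. We need a prior supported on a set of small volume that still contains many good predictors for each source.

For $a\in\mathbb R^p$, let $A^a(z):=1+\sum_{j=1}^pa_jz^j=\prod_{i=1}^p(1-z_iz)$. Its Mahler measure is
$$M(a):=\prod_{i=1}^p\max(1,|z_i|)=\exp\langle\log|A^a|\rangle\ ,$$
where the equality is Jensen's formula. The stable autoregressions have $M(a)=1$, and the uniform distribution on them is well known \cite{jones}. A good predictor need not be stable, so we use the larger set
$$K_p:=\{a\in\mathbb R^p\mid M(a)\le2\}\ .$$
A formula of Chern and Vaaler \cite{cv} shows that this set is still small.

\begin{lemma}\label{volume}\rm
$0<{\rm vol}(K_p)\le(40/\sqrt p)^p$.
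\end{lemma}
(The proof is in Appendix A.)

Let $w_p$ be the distribution of $(a,b,v)$ under which $a$, $b$ and $\log v$ are independent, $a$ is uniform on $K_p$, and $b$ and $\log v$ are standard Cauchy. Let $\varphi_v$ be the normal density with mean zero and variance $v$. Put $g^1:=\varphi_1$. For $N=1,2,4,\dots$ and $N<n\le2N$, put
\begin{equation}\label{measure}
g^n(x^n):=g^N(x^N)\cdot\frac1N\sum_{p=1}^N\int\prod_{t=N+1}^n\varphi_v\Big(x_t+\sum_{j=1}^pa_jx_{t-j}-b\Big)\,dw_p(a,b,v)\ .
\end{equation}
These are the densities of a single probability measure on infinite sequences. Finally, define
$$F(\beta):=\inf_{0<\delta\le1/2}\Big\{\frac\beta2\log\frac4\delta+2\delta\Big(\log\frac1\delta+10+3\beta\Big)\Big\}\ ,$$
and note that $F(0)=0$.

\begin{theorem}\label{upper}\rm
For every Gaussian source of index at most $\beta<\infty$, with any mean and variance, the measure (\ref{measure}) satisfies
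$$0\le\liminf_{n\to\infty}\frac{R_n}n\le\limsup_{n\to\infty}\frac{R_n}n\le F(\beta)$$
almost surely. In particular, it is universal for all Gaussian sources with $v_{2n}/v_n\to1$.
\end{theorem}

\noindent Proof: The first inequality follows from Lemma \ref{markov}. For the last, fix a power of two $N\ge2$, an order $p\le N$, and $N<n\le2N$. Implied constants may depend on the source and on the number $\delta$ chosen below.

We first find a set of good parameters. Let $h:=N^{-1/2}$, and let $\Theta$ be the set of $(a,b,\log v)$ of the form
$$a=(a_{p,1},\dots,a_{p,p})^\top+\sqrt{v_p}\,\Gamma_p^{-1/2}u\ ,\quad b=mA^a(1)+\sqrt{v_p}\,u_0\ ,\quad\log v=\log v_p+y\ ,$$
where $u\in[-h,h]^p$, $u_0\in[-h,h]$ and $y\in[0,1/N]$. By Lemma \ref{classic}(2), $\langle\log|A_p|\rangle=0$ and
$$\Big\|\frac{A^a}{A_p}-1\Big\|^2=\frac{\langle|A^a-A_p|^2S_p\rangle}{v_p}=|u|^2\le1\ .$$
Therefore
$$M(a)=\exp\langle\log|A^a/A_p|\rangle\le\|A^a/A_p\|\le2\ .$$
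So every such $a$ lies in $K_p$, however badly $\Gamma_p$ is conditioned.

Next we bound the prior mass of $\Theta$. The parametrization is affine, and $\det\Gamma_p/v_p^p=\exp\sum_{k\le p}k\ell_k$ by Lemma \ref{classic}(1). Hence
$${\rm vol}(\Theta)=(2h)^{p+1}\frac{\sqrt{v_p}}N\exp\Big(-\frac12\sum_{k\le p}k\ell_k\Big)\ .$$
On $\Theta$ we have $|A^a(1)|\le2^pM(a)\le2^{p+1}$, so $|b|=O(2^p)$. Also $|\log v|=O(\log N)$ by (\ref{index}). By Lemma \ref{volume}, the prior density of $(a,b,\log v)$ on $\Theta$ is at least $(\sqrt p/40)^p4^{-p}N^{-O(1)}$. Thus the prior is at least $e^{-\Lambda}$ times the uniform distribution on $\Theta$, where
$$\Lambda=\frac p2\log\frac Np+p\log80+\frac12\sum_{k\le p}k\ell_k+O(\log N)\ .$$

Now put
$$\zeta_t:=\frac1{\sqrt{v_p}}\sum_{j=0}^pa_{p,j}(X_{t-j}-m)\ ,\qquad Y_t:=\Gamma_p^{-1/2}(X_{t-1}-m,\dots,X_{t-p}-m)^\top\ .$$
On $\Theta$, the argument of $\varphi_v$ in (\ref{measure}) equals $\sqrt{v_p}\,(\zeta_t+u^\top Y_t-u_0)$. Its mean square under the uniform distribution on $\Theta$ is $v_p\{\zeta_t^2+(|Y_t|^2+1)/(3N)\}$. Since $v_p\le v\le v_pe^{1/N}$, Jensen's inequality gives
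$$\log\frac{g^n(X^n)}{g^N(X^N)}\ge-\log N-\Lambda-\frac12\sum_{t=N+1}^n\Big\{\log(2\pi v_p)+\frac1N+\zeta_t^2+\frac{|Y_t|^2+1}{3N}\Big\}\ .$$
Combining this with (\ref{true}) and $v_{t-1}\ge v_{2N}$, we obtain
\begin{align}\label{block}
R_n-R_N\le{}&\Lambda+\frac{n-N}2\log\frac{v_p}{v_{2N}}+\frac12\sum_{t=N+1}^n(\zeta_t^2-\xi_t^2)\nonumber\\
&+\frac1{6N}\sum_{t=N+1}^n|Y_t|^2+O(\log N)\ .
\end{align}

The residuals $\zeta_t$ are dependent, and they change with $p$, so the ergodic theorem does not control them. The next lemma does, for a suitable order.

\begin{lemma}\label{residual}\rm
Suppose that the index is finite, and fix $0<\delta\le1/2$. There are nonrandom integers $p=p(N)\in[\delta N,2\delta N]$, defined for all large powers of two $N$, such that almost surely
$$\max_{N<n\le2N}\ \sum_{t=N+1}^n(\zeta_t^2-1)\le o(N)\ .$$
\end{lemma}
(The proof is in Appendix B.)

Fix $\delta$ and use these orders. We bound the other terms of (\ref{block}) as follows.
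\begin{itemize}
\item By the strong law of large numbers, $\max_{N<n\le2N}|\sum_{t=N+1}^n(\xi_t^2-1)|=o(N)$ almost surely.
\item Each $|Y_t|^2$ is chi-square with $p$ degrees of freedom, so $P(|Y_t|^2>2p)\le(2/e)^{p/2}$. Almost surely, for all large $N$, we thus have $|Y_t|^2\le2p$ throughout $N<t\le2N$.
\item Doubling $p$ a total of $\lceil\log_2(2/\delta)\rceil$ times gives at least $2N$. Hence $\log(v_p/v_{2N})\le\beta\log(4/\delta)+o(1)$.
\end{itemize}
Using (\ref{index}) and $\log80+1/3<5$, we conclude that almost surely, uniformly in $N<n\le2N$,
$$R_n-R_N\le(n-N)\frac\beta2\log\frac4\delta+N\delta\Big(\log\frac1\delta+10+3\beta\Big)+o(N)\ .$$
Add these bounds over the blocks up to time $n$. The powers of two below $n$ sum to less than $2n$, and the finitely many early blocks contribute a finite amount. Letting $\delta$ run through a sequence that approaches the infimum in $F(\beta)$ proves the theorem. $\Box$

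\section{Sources with random signs}

We now show that a linear term cannot be avoided at a positive index. Fix numbers $c_k\ge0$ with
\begin{equation}\label{small}
c_k^2\le\frac1{100k}\ .
\end{equation}
Let $s=(s_1,s_2,\dots)$ be independent fair signs. Given $s$, let the data come from the Gaussian source $P_s$ with $m=0$, $v_0=1$ and $\alpha_k=s_kc_k$. Its density $f_s^n$ depends only on $s^{n-1}=(s_1,\dots,s_{n-1})$. Write $I_n:=I(s^{n-1};X^n)$.

Bounding redundancy by mutual information is standard \cite{davisson}. Random coefficients of size $k^{-1/2}$, and moment estimates for the products they generate, are familiar from the work of Kiselev, Last and Simon \cite{kls} on Schr\"odinger operators. Our task is to show that a single sample path reveals a linear amount of information about the signs.

\begin{theorem}\label{lower}\rm
Let $0<\beta\le1/100$. For every Bayesian measure, there is an ergodic Gaussian source with standard normal marginals and $|\alpha_k|=\sqrt{\beta/k}$ such that, with positive probability,
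$$\limsup_{n\to\infty}\frac{R_n}n\ge G(\beta):=\frac{\beta\log\frac1{2e\beta}}{2+70\sqrt{\beta\log(1/\beta)}}>0\ .$$
\end{theorem}

\noindent Proof: We work under (\ref{small}) and specialize at the end. Let
$$B_k(z):=\frac{z^kA_{k-1}(1/z)}{A_{k-1}(z)}\ .$$
This function depends only on $s^{k-1}$. It is analytic on the closed unit disk, vanishes at $0$, and has modulus one on the circle. By Lemma \ref{classic}(1), on the circle
$$\frac{S_k}{S_{k-1}}=\frac{1-\alpha_k^2}{|1-\alpha_kB_k|^2}=\sum_{j\in\mathbb Z}\alpha_k^{|j|}B_k^j\ .$$
The sum over even $j$ does not depend on $s_k$. It is a Poisson kernel with parameter $c_k^2$, so it lies between $\frac{1-c_k^2}{1+c_k^2}$ and $\frac{1+c_k^2}{1-c_k^2}$. The sum over odd $j$ changes sign with $s_k$ and has modulus at most $\frac{2c_k}{1-c_k^2}$. At each point of the circle, therefore,
\begin{equation}\label{moment}
E\Big[\frac{S_k}{S_{k-1}}\Big|s^{k-1}\Big]\ge1-2c_k^2\ ,\qquad E\Big[\frac{S_k^2}{S_{k-1}^2}\Big|s^{k-1}\Big]\le1+\frac{8c_k^2}{(1-c_k^2)^2}\le e^{15c_k^2}\ .
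\end{equation}
We derive two lemmas from (\ref{moment}).

\begin{lemma}\label{info}\rm
If $1\le k_0<n$ and $\tau:=\sum_{k=k_0}^nc_k^2\le1/15$, then
$$I_n\ge\frac12\sum_{k=k_0}^{n-1}\frac{(n-k)c_k^2}{1+35\sqrt\tau+(n-k)c_k^2}\ .$$
\end{lemma}

To prove this, fix $k_0\le k<n$, and put $W:=S_n/S_{k-1}$ and $\omega:=\|W-1\|$. Iterating (\ref{moment}) gives $EW\ge1-2\tau$ and $EW^2\le e^{15\tau}$ at each point. Hence
\begin{equation}\label{omega}
E\omega^2\le e^{15\tau}-1+4\tau\le30\tau\ .
\end{equation}
As in Burg's method \cite{burg}, we estimate $\alpha_k$ by correlating forward and backward prediction errors. For $k<t\le n$, let
$$U_t:=\frac1{\sqrt{v_{k-1}}}\sum_{j=0}^{k-1}a_{k-1,j}X_{t-j}\ ,\qquad V_t:=\frac1{\sqrt{v_{k-1}}}\sum_{j=0}^{k-1}a_{k-1,j}X_{t-k+j}\ ,$$
and put $T:=\sum_{t=k+1}^nU_tV_t$. Then $T$ is a function of $(X^n,s^{k-1})$. By the definition of partial autocorrelation, $E[T|s]=(n-k)s_kc_k$.

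For $j\in\mathbb Z$, put $r(j):=\langle z^jW\rangle$ and $q(j):=\langle z^jB_kW\rangle$. By Lemma \ref{classic}(2), the map $X_t\mapsto z^{-t}$, $1\le t\le n$, turns covariances into inner products with weight $S_n$. It sends $U_t$ to $z^{-t}A_{k-1}/\sqrt{v_{k-1}}$, and $V_t$ to $B_k$ times this function. Thus
$$E[U_tU_{t'}|s]=E[V_tV_{t'}|s]=r(t-t')\ ,\qquad E[U_tV_{t'}|s]=q(t-t')\ .$$
In particular $\langle W\rangle=r(0)=1$, and Parseval's identity gives
$$\sum_j|r(j)|^2=\sum_j|q(j)|^2=\|W\|^2=1+\omega^2\ .$$
For $j\ge0$ we have $\langle z^jB_k\rangle=0$, so $q(j)=\langle z^jB_k(W-1)\rangle$. This gives $\sum_{j\ge0}|q(j)|^2\le\omega^2$. By the formula for fourth moments of Gaussian variables and the Cauchy--Schwarz inequality,
\begin{align*}
\frac{{\rm Var}(T|s)}{n-k}&\le\sum_j\{|r(j)|^2+|q(j)q(-j)|\}\\
&\le1+\omega^2+2\omega\sqrt{1+\omega^2}\ \le\ 1+2\omega+3\omega^2\ .
\end{align*}
By (\ref{omega}), the mean of the right side is at most $1+2\sqrt{30\tau}+90\tau\le1+35\sqrt\tau$. Consequently,
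$$E[s_kT]=(n-k)c_k\ ,\qquad ET^2\le(n-k)^2c_k^2+(n-k)(1+35\sqrt\tau)\ .$$
Let $Z:=E[s_k|X^n,s^{k-1}]$, so that $E[ZT]=E[s_kT]$. The Pinsker and Cauchy--Schwarz inequalities yield
$$I(s_k;X^n|s^{k-1})\ge\frac12EZ^2\ge\frac{(E[s_kT])^2}{2ET^2}\ .$$
Summing over $k$ by the chain rule proves Lemma \ref{info}.

\begin{lemma}\label{transfer}\rm
Under (\ref{small}), $P_s$ is ergodic for almost every $s$. Let $\kappa:=\limsup I_n/n$, and fix any Bayesian measure.
\begin{enumerate}
\item For some ergodic $P_s$, we have $P_s(\limsup R_n/n\ge\kappa)>0$.
\item If $\kappa>0$, then for some ergodic $P_s$, $R_n/n$ does not tend to zero in probability.
\end{enumerate}
\end{lemma}

Since $S_0=1$, Lemma \ref{classic}(2), Bessel's inequality and (\ref{moment}) give
$$E\sum_{j=1}^n\gamma_j^2\le E\|S_n\|^2\le\exp\Big(15\sum_{k\le n}c_k^2\Big)\le(en)^{0.15}\ .$$
So $\sum_i2^{-i}\sum_{j=1}^{2^i}\gamma_j^2$ is almost surely finite. By monotonicity of the inner sum, $\frac1n\sum_{j=1}^n\gamma_j^2\to0$, and Lemma \ref{classic}(4) gives ergodicity.

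Let $\bar f^n$ be the average of $f_s^n$ over $s$, and put $\iota_n:=\log\{f_s^n(X^n)/\bar f^n(X^n)\}$. Under the joint distribution of the signs and the data, $E\iota_n=I_n$ and $\iota_n\le n\log2$. Lemma \ref{markov}, applied to $\bar f^n$, shows that almost surely
\begin{equation}\label{compare}
R_n\ge\iota_n-2\log n\quad\text{for all large }n\ .
\end{equation}
Fatou's lemma, applied to $\log2-\iota_n/n$, gives $E[\limsup\iota_n/n]\ge\kappa$. Hence $\limsup\iota_n/n\ge\kappa$ with positive probability. The first claim follows from (\ref{compare}) and Fubini's theorem.

If the second claim failed, $R_n/n$ would tend to zero in probability under the joint distribution. By (\ref{compare}), so would the bounded variable $\max(\iota_n/n,0)$. This forces $\kappa=0$, and Lemma \ref{transfer} is proved.

Finally, take $c_k^2=\beta/k$ and $k_0=\lceil\beta n\rceil$. Then $\tau\to\beta\log(1/\beta)<1/15$, and for large $n$ Lemma \ref{info} gives
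$$\frac{I_n}n\ge\frac\beta{2(1+35\sqrt\tau)}\cdot\frac1n\sum_{k=k_0}^{n-1}\frac{n-k}{k+\beta n}\ .$$
The last factor converges to
$$\int_\beta^1\frac{1-x}{x+\beta}\,dx=(1+\beta)\log\frac{1+\beta}{2\beta}-(1-\beta)\ge\log\frac1{2e\beta}\ .$$
Thus $\kappa\ge G(\beta)$, and Lemma \ref{transfer} proves the theorem. $\Box$

\section{When the partial autocorrelations lie under an envelope}

For a sequence $d=(d_k)$ in $[0,1)$, let ${\cal G}(d)$ be the class of ergodic Gaussian sources with $|\alpha_k|\le d_k$ for all $k$. Let $\rho(d)$ be the infimum of the numbers $r$ for which some Bayesian measure satisfies $\limsup R_n/n\le r$ almost surely for every source in ${\cal G}(d)$.

\begin{theorem}\label{threshold}\rm
If $d$ is nonincreasing, the following are equivalent:
\begin{enumerate}
\item ${\cal G}(d)$ has a universal Bayesian measure.
\item Some Bayesian measure satisfies $R_n/n\to0$ in probability for every source in ${\cal G}(d)$ with standard normal marginals.
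\item $\sqrt k\,d_k\to0$.
\end{enumerate}
Moreover, for $d_k=\sqrt{\beta/k}$, as $\beta\to0$,
$$\rho(d)=\frac\beta2\log\frac1\beta+O\Big(\beta\log\log\frac1\beta\Big)\ .$$
\end{theorem}

\noindent Proof: Under condition 3, each source in ${\cal G}(d)$ has $\ell_k=o(1/k)$ and hence index zero. Theorem \ref{upper} then gives condition 1, which implies condition 2.

Suppose that condition 3 fails. Choose $0<\beta\le1/100$ such that $nd_n^2\ge\beta$ for infinitely many $n$, and put $c_k:=\min(d_k,\sqrt{\beta/k})$. Then (\ref{small}) holds, and every ergodic $P_s$ belongs to ${\cal G}(d)$. Take such an $n\ge2$ and let $k_0:=\lceil n/2\rceil$. Since $d$ is nonincreasing,
$$\beta/n\le c_k^2\le2\beta/n\qquad(k_0\le k\le n)\ .$$
So $\tau\le2\beta\le1/50$, and each denominator in Lemma \ref{info} is at most $6$. Along these $n$,
$$I_n\ge\frac\beta{12n}\sum_{k=k_0}^{n-1}(n-k)=\Big(\frac\beta{96}+o(1)\Big)n\ .$$
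By Lemma \ref{transfer}(2), condition 2 fails.

For $d_k=\sqrt{\beta/k}$ with $\beta\le1/100$, every source in ${\cal G}(d)$ has index at most $\beta$. Theorems \ref{upper} and \ref{lower} give $G(\beta)\le\rho(d)\le F(\beta)$. From its definition, $G(\beta)=\frac\beta2\log\frac1\beta-O(\beta)$. The choice $\delta=\beta/\log(1/\beta)$ gives
$$F(\beta)\le\frac\beta2\log\frac1\beta+\frac\beta2\log\log\frac1\beta+O(\beta)\ .$$
The two bounds prove the last assertion. $\Box$

\begin{example}\rm
The single measure (\ref{measure}) is universal for all the sources in Example \ref{ex1}, although their entropy rates are $-\infty$. For each fixed $\beta$ in Example \ref{ex2}, no measure is universal for all the ergodic sources of that example. Their optimal redundancy rate lies between the positive finite numbers $G(\beta)$ and $F(\beta)$.
\end{example}

\section{Concluding Remarks}

For stationary Gaussian sources with densities, we have shown that
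\begin{enumerate}
\item universality extends from finite entropy rate to all sources whose adjacent blocks of length $n$ share $o(n)$ information;
\item ergodicity does not suffice, even when the marginal distribution is known; and
\item under a nonincreasing bound on the partial autocorrelations, the exact condition is decay faster than $k^{-1/2}$.
\end{enumerate}

The average of two Bayesian measures is universal wherever either one is, by Lemma \ref{markov}. So (\ref{measure}) can be added to the histogram mixtures of \cite{ryabko,suzuki,debowski} without losing any source they cover.

Several questions remain. We have not determined $\rho(d)$ for a fixed $\beta$. Theorem \ref{lower} gives failure with positive probability on an ergodic source, and we do not know whether it holds with probability one or on a mixing source. Theorem \ref{upper} uses the Gaussian structure throughout and makes no claim about other sources of entropy rate $-\infty$.

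\section*{Appendix A: Proof of Lemma \ref{volume}}

The set $K_p$ contains every $a$ with $\sum|a_j|\le1$, so its volume is positive.

The number $M(a)$ is the Mahler measure of the monic polynomial $z^p+a_1z^{p-1}+\dots+a_p$. Chern and Vaaler \cite{cv} proved that, for real $x>p$ and $J:=\lfloor(p-1)/2\rfloor$,
$$\int_{\mathbb R^p}M(a)^{-x}da=C_p\prod_{j=0}^J\frac x{x-p+2j}\ ,\qquad C_p:=2^p\prod_{j=1}^J\Big(\frac{2j}{2j+1}\Big)^{p-2j}\ .$$
Take $x=2p$. The integrand is at least $4^{-p}$ on $K_p$. The first product has at most $p$ factors, each at most $2$. Hence ${\rm vol}(K_p)\le8^pC_p$.

We can write
$$C_p=\prod_{i=1}^p\Big\{2\prod_{j=1}^{\lfloor(i-1)/2\rfloor}\frac{2j}{2j+1}\Big\}\ .$$
Since $(\frac{2j}{2j+1})^2\le\frac j{j+1}$, the expression in braces is at most $2/\sqrt{\lceil i/2\rceil}\le\sqrt{8/i}$. Thus $C_p\le(8^p/p!)^{1/2}\le(8e/p)^{p/2}$. The lemma follows from $8\sqrt{8e}<40$. $\Box$

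\section*{Appendix B: Proof of Lemma \ref{residual}}

Let $L:=\lfloor N^{1/3}\rfloor$. Because the index is finite, $\sum_{\delta N<k\le2N}\ell_k=O(1)$. Consider the sums $\sum_{j=1}^L\ell_{p+j}$ for integers $p\in[\delta N,2\delta N]$. Each $\ell_k$ occurs in at most $L$ of them, so one of them is $O(L/N)$. We choose that $p$. For large $N$,
$$L\log\frac{v_p}{v_{p+L}}=O(L^2/N)\le1\ .$$

Let $\Sigma$ be the covariance matrix of a run $\zeta_t,\dots,\zeta_{t+l-1}$ with $l\le L$. Its diagonal entries equal one. The variables $\zeta_t,\dots,\zeta_{t+j-1}$ are functions of $X_{t-p},\dots,X_{t+j-1}$. Given those $p+j$ values, $\zeta_{t+j}$ has variance $v_{p+j}/v_p$. Its variance given only the earlier residuals in the run is at least as large, so
$$\det\Sigma\ge\prod_{j=0}^{l-1}\frac{v_{p+j}}{v_p}\ge e^{-1}\ .$$
The eigenvalues $\lambda_i$ of $\Sigma$ therefore satisfy
$$\sum_i(\lambda_i-1-\log\lambda_i)=-\log\det\Sigma\le1\ .$$
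Every term is nonnegative, so $\lambda_i\le4$ and $\sum_i\lambda_i^2\le4L$.

Let $D$ be the sum of $\zeta^2-1$ over the run. Fix $0<\epsilon\le1$ and put $\eta:=\epsilon/16$. Using $-x-\log(1-x)\le x^2$ for $0\le x\le1/2$, we get
$$\log Ee^{\eta D}=\sum_i\Big\{-\eta\lambda_i-\frac12\log(1-2\eta\lambda_i)\Big\}\le2\eta^2\sum_i\lambda_i^2\le8\eta^2L\ .$$
Hence $P(D>\epsilon L)\le e^{-\epsilon^2L/32}$.

The block $(N,2N]$ contains at most $NL$ runs of length at most $L$. By the Borel--Cantelli lemma, almost surely all of them have $D\le\epsilon L$ once $N$ is large. Each interval $(N,n]$ with $n\le2N$ splits into at most $N/L+1$ such runs. Therefore
$$\sum_{t=N+1}^n(\zeta_t^2-1)\le\epsilon(N+L)\ .$$
The choice of $p$ did not depend on $\epsilon$, so letting $\epsilon\to0$ along a sequence proves the lemma. $\Box$

\end{document}
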